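# A Short Proof of the Excitation Theorem for Nonlinear LMS with Periodic Data and Small Step Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—A theorem of Sethares relates the local behavior of LMS with data and error nonlinearities to the eigenvalues of an excitation matrix, scaled by the slope of the error function at zero. For periodic inputs and small step size, the error system is locally exponentially stable if every eigenvalue has positive real part, and unstable if some eigenvalue has negative real part. We derive both assertions from one inequality for a single update. The proof is self-contained and invokes no linearization, averaging, slow variation, or eigenvalue perturbation theorem. The nonlinearities are memoryless, the data function is arbitrary, and the error function need only be differentiable at zero. The neighborhoods obtained do not shrink with the step size. An example shows that the instability assertion can fail when the step size is not small.**

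## I. Introduction

Many variants of the least mean square (LMS) algorithm pass the data, the error, or both through a nonlinearity before updating the parameters. Sethares [1] showed that for periodic inputs and slow adaptation, a single eigenvalue test gives conditions for local stability and for instability of such algorithms. The signed regressor case had been treated in [2]. General averaging theorems, including instability theorems, appear in [3] for continuous time and in [4] for discrete time.

The derivation in [1] passes through a linearization theorem, a slow time variation lemma, and an averaging theorem. This paper works directly with the nonlinear update. We construct a periodic quadratic form $V_k$ for which the parameter error $W_k$ satisfies

$$V_{k+1}(W_{k+1})\le (1-2c\mu)\,V_k(W_k)$$

whenever $W_k$ and the step size $\mu$ are small. In the stable case, $c>0$ and the form is positive definite, so the error decays. In the unstable case, $c<0$ and the form takes negative values, which the same inequality drives toward $-\infty$ until the error is no longer small.

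Two known ideas are used. The shifted Lyapunov equation goes back to Lyapunov's treatment of instability [5], and a discrete counterpart is used in [6, Theorem 3.3]. Adding a small time-varying correction to a Lyapunov function is the perturbed Lyapunov function method of [7], [8]; related deterministic constructions are given in [9], [10]. The contribution here is to combine them so that one computation handles the nonlinearity, the time variation, and both directions of the theorem.

Section II fixes the notation, and Section III proves the one matrix fact that is needed. Section IV proves the theorem. Section V compares the argument with earlier ones, Section VI gives two examples, and Section VII concludes.

## II. Problem Formulation

The parameter error $W_k\in\mathbb R^N$ evolves for $k\ge k_0\ge0$ according to

$$W_{k+1}=W_k-\mu F(X_k)\,g(W_k^TX_k) \tag{2.1}$$

where $X_k\in\mathbb R^N$ is the input, $F:\mathbb R^N\to\mathbb R^N$ is the data function, and $g:\mathbb R\to\mathbb R$ is the error function. Both functions are memoryless. As in the theorem of [1], we assume that

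a) $X_k$ has period $t$;

b) $g$ is differentiable at $0$;

c) the origin is an equilibrium, that is, $F(X_k)g(0)=0$ for all $k$.

No other regularity, and no sign condition, is imposed on $F$ or $g$. Vector norms are Euclidean, and matrix norms are the induced ones.

The excitation matrix is $M_t=\sum_{k=1}^t F(X_k)X_k^T$. Put

$$B_k=g'(0)F(X_k)X_k^T,\qquad A=\frac1t\sum_{k=1}^tB_k=\frac{g'(0)}{t}M_t,\qquad a=\min_i\operatorname{Re}\lambda_i(A). \tag{2.2}$$

The persistence of excitation condition of [1] asks for $\alpha,\beta>0$ with

$$\beta>g'(0)\operatorname{Re}\lambda_i(M_t)>\alpha\qquad\text{for all } i. \tag{2.3}$$

There are finitely many eigenvalues, so (2.3) says exactly that $a>0$. Likewise, $g'(0)\operatorname{Re}\lambda_i(M_t)<0$ for some $i$ exactly when $a<0$.

## III. Background

The following fact is classical [5]. Its proof is included to keep the argument self-contained.

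*Lemma 1:* For all but finitely many real $c$, there is a real symmetric matrix $P$ with

$$A^TP+PA-2cP=I. \tag{3.1}$$

If $c<a$, then $P$ is positive definite. If $c>a$, then $w^TPw<0$ for some $w\in\mathbb R^N$.

*Proof:* The map $P\mapsto A^TP+PA$ is a linear operator on the real symmetric matrices. Thus (3.1) is solvable whenever $2c$ is not one of the finitely many eigenvalues of this operator.

Let $c<a$ and $w\ne0$. The eigenvalues of $cI-A$ have negative real parts, so $y(s)=e^{(cI-A)s}w\to0$ as $s\to\infty$. By (3.1), the derivative of $y^TPy$ is $-\|y\|^2$. Hence $w^TPw=\int_0^\infty\|y\|^2ds>0$.

Let $c>a$, and let $v$ be a complex eigenvector of $A$ whose eigenvalue has real part $a$. Multiplying (3.1) by the conjugate transpose $v^H$ on the left and by $v$ on the right gives $2(a-c)\,v^HPv=\|v\|^2$. So $v^HPv<0$. This number is the sum of the values of $w^TPw$ at $w=\operatorname{Re}v$ and $w=\operatorname{Im}v$, one of which is therefore negative. ∎

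## IV. Persistence of Excitation from a Single Update

### A. The Quadratic Form

Fix $c$ and $P$ satisfying (3.1), and define symmetric matrices

$$R_0=0,\qquad R_{k+1}=R_k+\big(B_k^TP+PB_k-2cP-I\big). \tag{4.1}$$

Any $t$ consecutive increments add up to $t(A^TP+PA-2cP-I)=0$. Thus $R_k$ is periodic, and in particular bounded. Set

$$P_k=P+\mu R_k,\qquad V_k(w)=w^TP_kw. \tag{4.2}$$

Neither $P$ nor $R_k$ depends on $\mu$, so $P_k\to P$ uniformly in $k$ as $\mu\to0$.

### B. The One-Step Inequality

*Lemma 2:* There is a $\delta>0$ such that, for every $k$, the conditions $0<\mu<\delta$ and $\|W_k\|<\delta$ imply

$$V_{k+1}(W_{k+1})\le(1-2c\mu)\,V_k(W_k). \tag{4.3}$$

*Proof:* Write $w=W_k$ and $u=F(X_k)g(w^TX_k)$, so that $W_{k+1}=w-\mu u$. By b) and c),

$$u=B_kw+r,\qquad \|r\|=o(\|w\|)\ \text{ as } w\to0.$$

This estimate is uniform in $k$, because $X_k$ and $F(X_k)$ are bounded by a). Expanding the quadratic form, and then substituting (4.1) and (4.2), gives the identity

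$$
\begin{aligned}
&\frac{V_{k+1}(w-\mu u)-(1-2c\mu)V_k(w)}{\mu}\\
&\qquad=w^T(R_{k+1}-R_k+2cP_k)w-2w^TP_{k+1}u+\mu\,u^TP_{k+1}u\\
&\qquad=-\|w\|^2-2w^TPr+\mu\big(2c\,w^TR_kw-2w^TR_{k+1}u+u^TP_{k+1}u\big).
\end{aligned}
\tag{4.4}
$$

In the last line, the second term is $o(\|w\|^2)$ and the third is $O(\mu\|w\|^2)$, both uniformly in $k$. The sum is therefore nonpositive once $\mu$ and $\|w\|$ are small enough. ∎

### C. Stability and Instability

Iterating (4.3) yields the theorem of [1], with constants that are independent of the step size and the starting time.

*Theorem:* Let (2.1) satisfy a)–c).

i) If (2.3) holds, then the origin is locally exponentially stable for all sufficiently small $\mu>0$. More precisely, there are $\mu^*,\rho,K,c>0$ such that $0<\mu<\mu^*$ and $\|W_{k_0}\|<\rho$ imply

$$\|W_k\|\le Ke^{-c\mu(k-k_0)}\|W_{k_0}\|\qquad\text{for all }k\ge k_0. \tag{4.5}$$

ii) If $g'(0)\operatorname{Re}\lambda_i(M_t)<0$ for some $i$, then the origin is unstable for all sufficiently small $\mu>0$. More precisely, there are $\mu^*,\delta>0$ and $w\in\mathbb R^N$ such that, for $0<\mu<\mu^*$ and every $\epsilon>0$, the trajectory with $W_{k_0}=\epsilon w$ has $\|W_k\|\ge\delta$ for some $k\geq k_0$.

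*Proof:* In both cases $a\neq0$. Use Lemma 1 to choose $c$ strictly between $0$ and $a$, together with $P$, and take $\delta$ from Lemma 2. Choose $\mu^*\in(0,\delta)$ with $2c\mu^*<1$, and let $q$ bound $\|P_k\|$ for all $k$ and all $\mu\in(0,\mu^*)$. As long as $W_{k_0},\dots,W_{k-1}$ have norm less than $\delta$, Lemma 2 gives

$$V_k(W_k)\le(1-2c\mu)^{k-k_0}\,V_{k_0}(W_{k_0}). \tag{4.6}$$

i) Here $0<c<a$, so $P$ is positive definite. After reducing $\mu^*$, there is a $p>0$ with $P_k\ge pI$ for all $k$ and all $\mu\in(0,\mu^*)$. Then (4.6) implies

$$p\|W_k\|^2\le q\,e^{-2c\mu(k-k_0)}\|W_{k_0}\|^2,$$

which is the bound in (4.5) with $K=\sqrt{q/p}\ge1$. If $\|W_{k_0}\|<\rho=\delta/K$, this bound gives $\|W_k\|<\delta$. By induction it therefore holds for all $k\ge k_0$.

ii) Here $a<c<0$, so $w^TPw<0$ for some $w$. After reducing $\mu^*$, we have $V_k(w)<0$ for all $k$ and all $\mu\in(0,\mu^*)$. Suppose that the trajectory from $\epsilon w$ had norm less than $\delta$ forever. The left side of (4.6) would be at least $-q\delta^2$. The right side would tend to $-\infty$, since $1-2c\mu>1$. This is a contradiction. ∎

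*Remarks:*

a) In ii), nothing is assumed about the other eigenvalues. They may be repeated or lie on the imaginary axis. As in [1], the theorem makes no assertion when $a=0$.

b) In i), $c$ may be taken arbitrarily close to $a$, with $\mu^*$, $\rho$, and $K$ depending on the choice.

c) Periodicity can be weakened, as anticipated in [1]. In place of assumption a), suppose that $X_k$ and $F(X_k)$ are bounded and that $\frac1m\sum_{j=1}^mB_{k+j}$ converges to a matrix $A$ as $m\to\infty$, uniformly in $k$. Then the conclusion of i) holds if $a>0$, and that of ii) holds if $a<0$. To see this, let $D_k=B_k^TP+PB_k-2cP-I$. By (3.1), there is an $m$ with $\|\frac1m\sum_{j=1}^mD_{k+j}\|\le\frac12$ for all $k$. Replace (4.1) by the bounded sequence

$$R_k=-\sum_{j=0}^{m-1}\Big(1-\frac jm\Big)D_{k+j},\qquad\text{for which}\qquad R_{k+1}-R_k=D_k-\frac1m\sum_{j=1}^mD_{k+j}.$$

The term $-\|w\|^2$ in (4.4) becomes a term that is at most $-\frac12\|w\|^2$, and the rest of the proof is unchanged.

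## V. Comparison with Earlier Proofs

The argument in [1] replaces (2.1) by a linearized system, considers its frozen versions, and then averages. Each passage relies on an outside theorem. As quoted there, these theorems transfer stability, and no separate argument is given for instability.

The shortest complete route that we know from standard tools has four steps.

1) Compose $t$ updates, and expand the Jacobian of the resulting map at the origin as $I-\mu tA+O(\mu^2)$.
2) Use continuity of eigenvalues to place its spectral radius below or above one.
3) Apply both halves of Lyapunov's indirect method for maps, in a version that needs differentiability only at the fixed point.
4) Account for the times within a period.

Most of the work lies inside step 3). Its proof, as in [6, Theorem 3.3], solves a Lyapunov equation (rescaled if necessary), determines the sign of the solution, expands a quadratic form over one step, and iterates. These operations correspond to Lemma 1, Lemma 2, and the proof of the theorem. The whole of the present argument is thus comparable to step 3) alone, while steps 1), 2), and 4) are replaced by the definitions (4.1) and (4.2).

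The saving comes from using (3.1) twice. It supplies the sign of the quadratic form, and it is exactly the condition for the correction $R_k$ to be periodic. Since it does not involve $\mu$, it also gives neighborhoods independent of $\mu$, which in the four-step route would require further estimates.

## VI. Examples

Both examples use the signed regressor algorithm with $N=3$. Thus $g(e)=e$, $F$ is the componentwise signum with $\operatorname{sgn}0=0$, and $X_k=(x_k,x_{k-1},x_{k-2})^T$.

*Example 1 (An Unstable Input):* Let $x_k$ repeat the pattern $3,-1,-1$, as in [1]. Then $M_3=8I-3J$, where $J$ is the matrix of ones, so $A$ has eigenvalues $\frac83,\frac83,-\frac13$. With $c=-\frac16$, equation (3.1) is solved by $P=(2A+\frac13I)^{-1}$. For $w=(1,1,1)^T$ we find $w^TPw=-9$, so this vector serves in part ii) of the theorem.

*Example 2 (Instability Requires a Step Size Restriction):* The statement in [1] introduces $\mu^*$ in its first half and does not repeat it in the converse. The restriction must be understood to apply to both. Let $x_k$ repeat the pattern

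$$0,\ 0,\ 1,\ 0,\ 0,\ -1,\ 3,\ -1,\ -1,\ 3,\ -1,\ -1,\ 3,\ -1.$$

Direct summation gives

$$M_{14}=\begin{pmatrix}16&-10&-5\\-10&16&-10\\-5&-10&16\end{pmatrix}.$$

This matrix is symmetric and its entries sum to $-2$, so it has a negative eigenvalue. The origin is therefore unstable for small $\mu$.

However, each period contains the consecutive regressors $(1,0,0)^T$, $(0,1,0)^T$, and $(0,0,1)^T$. When $\mu=1$, these three updates set the three coordinates of the error to zero in turn. Every trajectory of this periodic linear system then vanishes within two periods, and the origin is globally exponentially stable.

## VII. Conclusions

For periodic data, a small step size, and an error function differentiable at zero, both halves of the excitation theorem of [1] follow from the inequality (4.3). The inequality comes from expanding one update in a periodically corrected quadratic form. The eigenvalues of the excitation matrix enter only through the sign of that form and the sign of the shift $c$.
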